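\documentclass[a4paper]{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,url}

\parskip\smallskipamount

\let\set\mathbb
\def\<#1>{\langle#1\rangle}
\def\OO{\mathrm{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Multiplying $4^e\times4^e$ matrices over $\set Z_2$ with $4\cdot40^e$ multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The best known scheme for $4\times4$-matrices in characteristic~2, applied recursively, multiplies
  $4^e\times4^e$-matrices with $47^e$ multiplications. We present an algorithm that needs
  $4\cdot40^e$ multiplications over~$\set Z_2$. Over every perfect field of characteristic~2 with at least
  eight elements, it needs $2\cdot40^e$ multiplications and $16^e$ square roots. The total cost for
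  $n\times n$-matrices is $\OO(n^{2.661})$ operations. The algorithm is not bilinear and gives no bound on tensor rank.
  We also prove that for certain very long formats over~$\set Z_2$, general circuits beat all bilinear and all
  quadratic algorithms by a constant factor. This answers a question of Mirwald and Schnorr.
\end{abstract}

\maketitle

\section{Introduction}

Strassen's scheme~\cite{strassen69} for $2\times2$-matrices leads to a recursive algorithm with exponent
$\log_27\approx2.807$, and much effort has gone into finding small base cases that do better.
In characteristic~2, Fawzi et al.~\cite{fawzi22} found a scheme for $4\times4$-matrices with 47 multiplications,
which gives the exponent $2.777$. Kauers and Moosbauer~\cite{km22} found a second one and reached 95 multiplications for
$5\times5$-matrices, later reduced to 93 by Moosbauer and Poole~\cite{mp25}. To our knowledge, 47 and 93 are still the records.
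Trilinear aggregation gives about $2.773$ with a base case of size~44~\cite{pan82,sz25}, and Smirnov's approximate
scheme for $3\times3$-matrices gives $2.727$, at the price of an interpolation step~\cite{smirnov13}.
Asymptotic methods reach much smaller exponents, by now $9/4$ in every characteristic~\cite{openai26,lu26},
but they involve limit processes rather than one small base case.

All these schemes are bilinear. They use characteristic~2 only to cancel terms that occur twice.
In this note we use a second feature of characteristic~2, namely that squaring is additive and, in a perfect field, invertible.
By a \emph{multiplication} we always mean a product of two quantities that depend on the input.

\begin{theorem}\label{thm:40}
  Let $e\geq1$.
  \begin{enumerate}
  \item[(a)] Over a perfect field of characteristic~2 with at least eight elements, two $4^e\times4^e$-matrices can be
    multiplied with $16^e$ square roots, $2\cdot40^e$ multiplications, and at most $145\cdot40^e$ additions and
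    scalings by constants.
  \item[(b)] Over~$\set Z_2$, two $4^e\times4^e$-matrices can be multiplied with at most $4\cdot40^e$ multiplications and
    $\OO(40^e)$ additions.
  \end{enumerate}
\end{theorem}

So 40 takes the place of 47, and the exponent is $\log_440<2.661$. The number of multiplications is below $47^e$ for
$e\geq5$ in case~(a) and for $e\geq9$ in case~(b). For $5\times5$-matrices, the same method replaces 93 by~85.
The algorithm multiplies by the left matrix twice. Each of the two rounds is a recursive bilinear algorithm
whose base case has 40 multiplications, and the factor~2 is paid only once, whatever the depth of the recursion.

We do not obtain a bilinear scheme of rank~40, we do not improve the asymptotic record~$9/4$, and we have made no timing experiments.
What Theorem~\ref{thm:40} provides is an exact algorithm with a tiny base case and explicit constants, whose exponent
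is well below that of any small bilinear scheme we know of.

One may ask whether leaving the bilinear model is necessary, or whether good enough schemes have just not been found yet.
For square matrices we cannot decide this. For long matrices we can.
A circuit over~$\set Z_2$ consists of additions, multiplications and constants, and has to give the right output for
all inputs from~$\set Z_2$. It is called \emph{quadratic} if both factors of every multiplication are affine functions of the input.
This includes all bilinear schemes, and also the usual algorithms that exploit commutativity.
The \emph{format} $(l,m,n)$ refers to the product of an $l\times m$-matrix with an $m\times n$-matrix.

\begin{theorem}\label{thm:sep}
  Consider the format $(l,m,n)$ over~$\set Z_2$, with $l\geq2$.
  \begin{enumerate}
  \item[(a)] There is a circuit with at most $(m+3l)n+c_{l,m}$ multiplications, where $c_{l,m}$ is independent of~$n$
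    and doubly exponential in~$lm$.
  \item[(b)] Every quadratic circuit has at least $\bigl(m+\frac12\sqrt{m\lfloor l/2\rfloor}\,\bigr)n$ multiplications.
    The same bound holds for every division-free circuit with integer constants that multiplies integer matrices of this format.
  \end{enumerate}
\end{theorem}

For the format $(2,576,n)$, the two bounds are $582n+\OO(1)$ and~$588n$. For sufficiently large~$n$, matrices of this format are therefore provably
cheaper to multiply over~$\set Z_2$ than over~$\set Z$. Mirwald and Schnorr~\cite{ms92} showed that quadratic circuits are optimal for
one or two quadratic Boolean forms. Whether this holds for larger systems is recorded as open by Boyar and Find~\cite{bf18};
see \cite{morse26} for recent work. By Theorem~\ref{thm:sep}, it does not.

Several ingredients are well known. Embedding matrix products into polynomial products is a standard idea, see for instance~\cite{cu03}.
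Lemma~\ref{lem:T} combines evaluation and interpolation with its transpose, the middle product~\cite{hqz04}.
The Frobenius map speeds up other problems in small characteristic~\cite{umans08}, and computing only one of several conjugate
values, as we do for Theorem~\ref{thm:40}(b), is the idea of the Frobenius FFT~\cite{hl17}.
Indexing many instances by all subsets of the set of possible inputs, as in Theorem~\ref{thm:sep}(a), follows the amortization arguments of
Potechin~\cite{potechin17} and of Applebaum and Arkis~\cite{aa18}.
The lower bound rests on Petridis' proof of Pl\"unnecke's inequality~\cite{petridis12}, in a version for vector spaces
as in~\cite{lecouvey14}. Like the arguments of Shitov and Yang~\cite{yang26}, it places many vectors in the kernel of one of the linear maps of a scheme.

\section{Two-Step Schemes}

Let $K$ be a field of characteristic~2. We write $E_{i,j}$ for the matrix units, and $A^{(2)}$ for the matrix obtained
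from~$A$ by squaring every entry.

\begin{definition}
  A \emph{two-step scheme} of format $(l,m,n)$ and \emph{width}~$r$ consists of a vector space~$V$ and two bilinear maps
  \[
    F\colon K^{l\times m}\times K^{m\times n}\to V,\qquad G\colon K^{l\times m}\times V\to K^{l\times n},
  \]
  each of rank at most~$r$, such that $H(A,A',B):=G(A,F(A',B))$ satisfies
  \begin{align}
    H(A,A',B)&=H(A',A,B) &&\text{for all $A,A',B$},\label{eq:sym}\\
    H(E_{i,j},E_{i,j},B)&=E_{i,j}B &&\text{for all $i,j,B$}.\label{eq:diag}
  \end{align}
\end{definition}

\begin{lemma}\label{lem:basic}
  \leavevmode
  \begin{enumerate}
  \item[(a)] Every two-step scheme satisfies $G(A,F(A,B))=A^{(2)}B$.
  \item[(b)] Given two-step schemes of formats $(l,m,n)$ and $(l',m',n')$ and widths $r$ and~$r'$, the pair
    $(F\otimes F',G\otimes G')$ is one of format $(ll',mm',nn')$ and width~$rr'$.
  \item[(c)] Two-step schemes of formats $(l,m,n)$ and $(l,m,n')$ and widths $r$ and~$r'$ yield one of format
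    $(l,m,n+n')$ and width $r+r'$.
  \item[(d)] A bilinear scheme of rank~$r$ with coefficients in~$\set Z_2$ yields a two-step scheme of the same format and of width~$r$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Write $A=\sum a_{i,j}E_{i,j}$ and expand $H(A,A,B)$. By~\eqref{eq:sym}, the terms that involve two different matrix units
  cancel in pairs. By~\eqref{eq:diag}, the rest is $\sum a_{i,j}^2E_{i,j}B$.

  (b) Rank is submultiplicative, and the composition of the two new maps is $H\otimes H'$. By linearity, it suffices to check
  \eqref{eq:sym} and~\eqref{eq:diag} for matrix units. These are Kronecker products of matrix units, so both conditions
  are inherited from $H$ and~$H'$.

  (c) Apply the first scheme to the first $n$ columns and the second to the others.

  (d) If $AB=\sum_{\nu=1}^r\alpha_\nu(A)\beta_\nu(B)C_\nu$, take $V=K^r$, $F(A,B)=(\alpha_\nu(A)\beta_\nu(B))_\nu$ and
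  $G(A,v)=\sum_\nu\alpha_\nu(A)v_\nu C_\nu$. Then \eqref{eq:sym} is clear, and \eqref{eq:diag} holds because $\alpha_\nu(E_{i,j})\in\{0,1\}$.
\end{proof}

If $K$ is perfect, we can thus compute $AB$ by taking the square root of every entry of~$A$ and then applying $F$ and~$G$.
By part~(b), a two-step scheme of width~$r$ handles the format $(l^e,m^e,n^e)$ with $2r^e$ multiplications.
Here it is essential that all $e$ levels of~$F$ are carried out before any level of~$G$.

\section{Multiplication of $4\times4$ Matrices}

From now on, rows and columns are numbered starting from~0. Fix $k\geq2$. For $d,d'\geq1$, let $T_{d,d'}$ be the bilinear map that takes
a $k\times k$-matrix $A$ and a $d\times(d'+k-1)$-matrix~$X$ to the $(d+k-1)\times d'$-matrix with entries
\[
  T_{d,d'}(A,X)_{\lambda,\mu}=\sum_{i,j=0}^{k-1}a_{i,j}\,x_{\lambda-i,\;\mu+j}.
\]
Here $x_{\lambda-i,\mu+j}$ is read as zero unless $0\leq\lambda-i<d$. The column index $\mu+j$ is always in range.

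\begin{lemma}\label{lem:T}
  Over a field $K$ of any characteristic with at least $\max(d,d')+k-1$ elements, the rank of $T_{d,d'}$ is at most $(d+k-1)(d'+k-1)$.
\end{lemma}

\begin{proof}
  Choose $P,Q\subseteq K$ with $|P|=d+k-1$ and $|Q|=d'+k-1$. Let $a(t,u)=\sum_{i,j}a_{i,j}t^iu^j$.
  Since Vandermonde matrices are invertible, there are unique polynomials $w_z(t)$, $z\in Q$, of degree less than~$d$ with
  \[
    \sum_\lambda x_{\lambda,\mu}t^\lambda=\sum_{z\in Q}w_z(t)z^\mu\qquad(0\leq\mu<|Q|),
  \]
  where $0^0=1$. Their coefficients are linear forms in~$X$. For $0\leq\mu<d'$ we get
  \[
    \sum_\lambda T_{d,d'}(A,X)_{\lambda,\mu}\,t^\lambda
    =\sum_{i,j}a_{i,j}t^i\sum_{z\in Q}w_z(t)z^{\mu+j}
    =\sum_{z\in Q}a(t,z)\,w_z(t)\,z^\mu .
  \]
  The degree of this polynomial is less than~$|P|$. Hence we may compute the products
  \begin{equation}\label{eq:prod}
    m_{y,z}=a(y,z)\cdot w_z(y)\qquad(y\in P,\ z\in Q)
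  \end{equation}
  and recover column~$\mu$ of the result by interpolation from the values $\sum_{z\in Q}m_{y,z}z^\mu$, $y\in P$.
\end{proof}

\begin{proposition}\label{prop:kk4}
  Over a field of characteristic~2 with at least $2k$ elements, there is a two-step scheme of format $(k,k,4)$ and width $2k(k+1)$.
\end{proposition}

\begin{proof}
  Rearrange the $k\times4$-matrix $B$ into a $2\times2k$-matrix~$\hat B$, and read a $2k\times2$-matrix $\hat C$ as a
  $k\times4$-matrix~$C$, by the rules
  \[
    \hat b_{s,\,2j+s'}=b_{j,\,2s+s'},\qquad c_{i,\,2s+s'}=\hat c_{2i+s,\,s'}\qquad(0\leq i,j<k,\ \ s,s'\in\{0,1\}).
  \]
  Let $V=K^{(k+1)\times(k+1)}$ and
  \[
    F(A,B)=T_{2,\,k+1}(A,\hat B),\qquad G(A,X)=T_{k+1,\,2}(A,X).
  \]
  By Lemma~\ref{lem:T}, both maps have rank at most $2k(k+1)$. The entries of $\hat C=G(A,F(A',B))$ are
  \[
    \hat c_{\lambda,\mu}=\sum_{i,j,i',j'}a_{i,j}\,a'_{i',j'}\,\hat b_{\lambda-i-i',\;\mu+j+j'},
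  \]
  again with zeros for row indices out of range. This is symmetric in $A$ and~$A'$.
  For $A=A'=E_{i,j}$ we find $\hat c_{2i+s,s'}=\hat b_{s,2j+s'}$, and all other entries of $\hat C$ vanish.
  So row~$i$ of $C$ is row~$j$ of~$B$ and the other rows are zero, which means $C=E_{i,j}B$.
\end{proof}

For $k=4$, the first step maps a $2\times8$-array to a $5\times5$-array with $5\cdot8$ multiplications, and the second step maps this
to an $8\times2$-array with $8\cdot5$ multiplications. The first step alone would already be useless if it were followed by a linear map;
it is the second multiplication by~$A$ that cancels the unwanted terms.

\begin{proof}[Proof of Theorem~\ref{thm:40}]
  (a) Take $k=4$ in Proposition~\ref{prop:kk4}. By Lemma~\ref{lem:basic}, it suffices to take the $16^e$ square roots of the
  entries of~$A$ and to evaluate $F^{\otimes e}$ and $G^{\otimes e}$. This needs $2\cdot40^e$ multiplications.

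  It remains to count the linear operations. Any linear map $K^a\to K^b$ can be applied with $b(2a-1)$ operations.
  Each of the three linear maps in the proof of Lemma~\ref{lem:T} acts first along one index and then along the other.
  This gives the following dimensions and costs.
  \[
    \begin{array}{l|ll|ll}
      & \multicolumn{2}{c|}{F} & \multicolumn{2}{c}{G}\\\hline
      \text{left factors}  & 16\to40 & 4\cdot35+5\cdot56=420  & 16\to40 & 4\cdot35+5\cdot56=420\\
      \text{right factors} & 16\to40 & 2\cdot120+8\cdot15=360 & 25\to40 & 5\cdot45+5\cdot72=585\\
      \text{result}        & 40\to25 & 5\cdot75+5\cdot45=600  & 40\to16 & 8\cdot18+2\cdot120=384
    \end{array}
  \]
  If a map $K^a\to K^b$ with $a\neq b$ costs $c$ operations, then its $e$th Kronecker power, applied one factor at a time, costs
  $c\sum_{i=1}^eb^{i-1}a^{e-i}<c\max(a,b)^e/|a-b|$. The total is therefore less than
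  \[
    \Bigl(\frac{420+420+360+384}{24}+\frac{600+585}{15}\Bigr)40^e=145\cdot40^e .
  \]

  (b) We run the same algorithm over the field $\set F_8$, whose elements we store as three bits. No square roots are needed, since
  $A^{(2)}=A$. Additions, scalings and squarings in $\set F_8$ are $\set Z_2$-linear, so each of them costs $\OO(1)$ additions in~$\set Z_2$.
  The maps $F$ and $G$ themselves have coefficients in~$\set Z_2$, so the inputs of both steps have entries in~$\set Z_2$.

  As point sets in Lemma~\ref{lem:T} we take $\set F_8$ and $\{0,1,\zeta,\zeta^2,\zeta^4\}$ with $\zeta\in\set F_8\setminus\set Z_2$.
  Both are stable under squaring. The two linear forms in~\eqref{eq:prod} for the index $(y^2,z^2)$ arise from those for $(y,z)$ by squaring all
  coefficients; for the second form, this follows from the uniqueness of the~$w_z$. This property passes to Kronecker powers.
  So in each step, the $40^e$ products $m_\xi$, $\xi\in(P\times Q)^e$, satisfy $m_{\xi^2}=m_\xi^2$, and it suffices to compute one product
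  for each orbit of $\xi\mapsto\xi^2$.

  The orbits have size 1 or~3. For an orbit of size~1, both factors lie in~$\set Z_2$, and one multiplication suffices.
  For an orbit of size~3 we need one product in~$\set F_8$. The product of $f_0+f_1\zeta+f_2\zeta^2$ and $g_0+g_1\zeta+g_2\zeta^2$
  is a linear combination of the six products $f_ig_i$ and $(f_i+f_j)(g_i+g_j)$, $i<j$.
  Each step thus needs at most $2\cdot40^e$ multiplications in~$\set Z_2$.
\end{proof}

\section{Multiplication of $5\times5$ Matrices and Other Formats}

For $k=5$, Proposition~\ref{prop:kk4} treats four columns with width~60. By parts (c) and~(d) of Lemma~\ref{lem:basic},
the standard algorithm adds a fifth column with width~25. This proves the following.

\begin{proposition}
  Over a perfect field of characteristic~2 with at least 16 elements, two $5^e\times5^e$-matrices can be multiplied with $25^e$ square roots and
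  $2\cdot85^e$ multiplications.
\end{proposition}

The following table compares the widths with the best ranks known to us in characteristic~2.
The rank 14 in the first column is optimal over every field~\cite{yang26}, so the width can really be smaller than the rank.
\[
  \begin{array}{l|c|c|c|c}
    \text{format} & (2,2,4) & (3,3,4) & (4,4,4) & (5,5,5)\\\hline
    \text{width}  & 12 & 24 & 40 & 85\\
    \text{rank at most} & 14 & 29 & 47 & 93
  \end{array}
\]
We have no reason to believe that these widths are optimal. In particular, any better bilinear schemes for $T_{2,5}$ and $T_{5,2}$ with $k=4$
would lower the exponent further, and these two tensors are small enough for computer search.

In characteristic~$p$, the construction works with $p$ steps.

\begin{proposition}
  Let $K$ be a perfect field of characteristic~$p>0$ with at least $p^3$ elements, and let $d_\nu=p+\nu(p^2-1)$.
  Two $p^{2e}\times p^{2e}$-matrices over $K$ can be multiplied with $p^{4e}$ extractions of $p$th roots and
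  $\sum_{\nu=1}^p(d_\nu d_{p+1-\nu})^e$ multiplications.
\end{proposition}

\begin{proof}
  Let $k=p^2$, and set $\hat b_{s,pj+s'}=b_{j,ps+s'}$ and $c_{i,ps+s'}=\hat c_{pi+s,s'}$ for $0\leq s,s'<p$.
  Starting from the $d_0\times d_p$-matrix $X_0=\hat B$, let $X_\nu=T_{d_{\nu-1},d_{p-\nu}}(A_\nu,X_{\nu-1})$ for $\nu=1,\dots,p$,
  and $\hat C=X_p$. By Lemma~\ref{lem:T}, step~$\nu$ has rank at most $d_\nu d_{p+1-\nu}$.
  As in the proof of Proposition~\ref{prop:kk4}, the multilinear map $H(A_1,\dots,A_p,B)=C$ is symmetric in $A_1,\dots,A_p$ and satisfies
  $H(E_{i,j},\dots,E_{i,j},B)=E_{i,j}B$. Both properties pass to $H^{\otimes e}$, which is the composition of the $e$th Kronecker powers of the steps.

  Now expand $H^{\otimes e}(A,\dots,A,B)$ in terms of matrix units. The nonconstant $p$-tuples of matrix units form orbits of size~$p$
  under cyclic shifts, and each such orbit contributes zero. What remains is $\sum a_{i,j}^pE_{i,j}B$.
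  It therefore suffices to replace the entries of $A$ by their $p$th roots beforehand.
\end{proof}

For $p=3$, this gives $361^e+2\cdot297^e$ multiplications for $9^e\times9^e$-matrices, and $\log_9361<2.681$.

\section{Multiplication of Long Matrices}

We turn to Theorem~\ref{thm:sep}. The circuit again multiplies several times by quantities that depend on~$A$.

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
  Let $\Omega=\set Z_2^{l\times m}$ and $N=2^{|\Omega|}$. First suppose that $B$ has $N$ columns, and index them by the subsets $h\subseteq\Omega$.
  For $Z\in\Omega$, let $S_Z$ be the $N\times N$ permutation matrix that exchanges $h$ and $h\cup\{Z\}$ whenever $Z\notin h$.
  Let $D_Z$ be the diagonal matrix whose entry at $h$ is 1 if $Z\in h$ and 0 otherwise. Then $S_Z^2=I$ and
  \[
    D_AS_Z+S_ZD_A=\begin{cases}S_A&\text{if }Z=A,\\0&\text{otherwise.}\end{cases}
  \]
  The maps $\Phi(B)=\sum_{Z\in\Omega}ZBS_Z$ and $\Psi(Y)=\sum_{Z\in\Omega}YS_Z$ are linear and do not depend on~$A$, so they need no multiplications.
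  We compute
  \[
    Y:=\Phi(BD_A)+\Phi(B)D_A=ABS_A,\qquad\text{and then}\qquad\Psi(YD_A)+\Psi(Y)D_A=YS_A=AB.
  \]
  Once $D_A$ is known, the product $BD_A$ takes $mN$ multiplications, and each of the other three products with $D_A$ takes~$lN$.
  The entries of $D_A$ are Boolean functions of~$A$. They are thus linear combinations of the squarefree monomials in the entries of~$A$,
  all of which can be computed with at most $2^{lm}$ multiplications.

  For general~$n$, we split $B$ into $\lceil n/N\rceil$ blocks of $N$ columns, padding with zeros, and use the same $D_A$ for all blocks.
  This proves the claim with $c_{l,m}=(m+3l)N+2^{lm}$.
\end{proof}

For the lower bound, we write $UY$ for the span of all products $uy$ with $u\in U$ and $y\in Y$, where $U$ and $Y$ are subspaces of an algebra.

\begin{lemma}\label{lem:pl}
  Let $U$ and $Y\neq0$ be subspaces of a finite-dimensional commutative algebra over a field~$K$, and suppose that $\dim UY\leq\sigma\dim Y$.
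  Then there is a nonzero subspace $X\subseteq Y$ with $\dim UUX\leq\sigma^2\dim X$.
\end{lemma}

\begin{proof}
  Choose a nonzero subspace $X\subseteq Y$ for which $\kappa=\dim UX/\dim X$ is minimal. Then $\kappa\leq\sigma$.
  We show by induction on $\dim W$ that $\dim WUX\leq\kappa\dim WX$ for every subspace~$W$. The case $W=U$ then gives the lemma.

  There is nothing to show for $W=0$. Let $W=W'+Kw$ and $X'=\{x\in X:wx\in W'X\}$.
  Then $\dim WX=\dim W'X+\dim X-\dim X'$. Moreover $wUX'\subseteq W'UX$, and $\dim UX'\geq\kappa\dim X'$ by the choice of~$X$. Hence
  \[
    \dim WUX\leq\dim W'UX+\dim UX-\dim UX'\leq\kappa(\dim W'X+\dim X-\dim X').\qedhere
  \]
\end{proof}

\begin{lemma}\label{lem:rank}
  Let $k=\lfloor l/2\rfloor\geq1$. Every bilinear scheme of format $(l,m,n)$ over $\set Z_2$ has rank $r\geq mn+n\sqrt{km}$.
\end{lemma}

\begin{proof}
  Write the scheme as $AB=\sum_{\nu=1}^r\<A_\nu,A>\<B_\nu,B>C_\nu$, where $\<\cdot,\cdot>$ is the sum of the entrywise products.
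  The identity remains valid over $K=\set F_4=\set Z_2(\omega)$, where $\omega^2+\omega=1$.
  Regard $K^r$ as an algebra with componentwise multiplication, and set
  \[
    \alpha(A)=(\<A_\nu,A>)_\nu,\qquad\gamma(C)=(\<C_\nu,C>)_\nu,\qquad\pi(v)=\sum_\nu v_\nu B_\nu .
  \]
  From $\<C,AB>=\<A^\top C,B>$ we obtain
  \begin{equation}\label{eq:pi}
    \pi(\alpha(A)\gamma(C))=A^\top C\qquad\text{for all }A\in K^{l\times m},\ C\in K^{l\times n}.
  \end{equation}
  So $\gamma$ is injective, $\pi$ is surjective, and $\ker\pi$ has dimension $s=r-mn$.
  Since the $A_\nu$ have entries in~$\set Z_2$, we also have $\alpha(A)^2=\alpha(A^{(2)})$.

  Let $e_0,\dots,e_{l-1}$ be the unit vectors of~$K^l$. For $0\leq i<k$, set $v_i=\omega e_{2i}+e_{2i+1}$ and $w_i=e_{2i}+\omega e_{2i+1}$.
  Then $v_i^\top w_j=0$ and $(v_i^{(2)})^\top w_j=\delta_{i,j}$ for all $i,j$.
  Let $\mathcal A$ be spanned by the matrices $v_iz^\top$ with $z\in K^m$, and let $\mathcal C$ be the space of all matrices
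  $\sum_jw_jc_j^\top$ with $c_j\in K^n$. Put $U=\alpha(\mathcal A)$ and $Y=\gamma(\mathcal C)$. Then $\dim Y=kn$, and $UY\subseteq\ker\pi$ by~\eqref{eq:pi}.
  By Lemma~\ref{lem:pl}, there is a nonzero subspace $\mathcal C'\subseteq\mathcal C$ with
  \[
    \dim UU\gamma(\mathcal C')\leq\Bigl(\frac s{kn}\Bigr)^2\dim\mathcal C'.
  \]

  Let $L\subseteq K^n$ be the span of all vectors $c_j$ that occur in elements of~$\mathcal C'$, so that $\dim\mathcal C'\leq k\dim L$.
  For $A=v_iz^\top$ and $C=\sum_jw_jc_j^\top\in\mathcal C'$, we have
  \[
    \pi(\alpha(A)^2\gamma(C))=(A^{(2)})^\top C=z^{(2)}c_i^\top .
  \]
  Here $z^{(2)}$ ranges over all of~$K^m$. Therefore $\dim UU\gamma(\mathcal C')\geq m\dim L\geq(m/k)\dim\mathcal C'$.
  Comparing the two bounds gives $s^2\geq kmn^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(b)]
  Consider a quadratic circuit with $M$ multiplications for the function $f(A,B)=AB$. For two inputs $x=(A,B)$ and $x'=(A',B')$,
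  form $f(x+x')+f(x)+f(x')+f(0)$. This operation removes all affine terms. It turns a product of two affine functions with linear parts
  $\lambda$ and $\lambda'$ into $\lambda(x)\lambda'(x')+\lambda'(x)\lambda(x')$. We thus get an identity
  \[
    AB'+A'B=\sum_{\nu=1}^{2M}\mu_\nu(A,B)\,\mu'_\nu(A',B')\,C_\nu
  \]
  with linear forms $\mu_\nu,\mu'_\nu$ and constant matrices~$C_\nu$.

  If $\mu_\nu(0,B)=0$ for all~$\nu$, then $A'B=0$ for all~$A'$, and so $B=0$. Hence there are $mn$ indices $\nu$ for which the forms
  $B\mapsto\mu_\nu(0,B)$ are a basis of all linear forms in~$B$. There is then a linear map $\varphi$ such that $\mu_\nu(A,\varphi(A))=0$
  for these indices and all~$A$. Substituting $B=\varphi(A)$ and $A'=0$ leaves a bilinear scheme for $AB'$ of rank at most $2M-mn$.
  By Lemma~\ref{lem:rank}, we get $2M-mn\geq mn+n\sqrt{m\lfloor l/2\rfloor}$, as claimed.

  Finally, consider a division-free circuit over~$\set Z$ with $M$ multiplications that is correct for all integer inputs.
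  It computes the entries of $AB$ as polynomials, so the usual truncation argument applies~\cite{strassen73}.
  Let $\lambda_\nu$ and $\lambda_\nu'$ be the linear parts of the two factors of the $\nu$th multiplication.
  By induction along the circuit, the homogeneous part of degree~2 of every intermediate result is an integer linear combination of the products
  $\lambda_\nu\lambda'_\nu$. In particular, this holds for the entries of~$AB$. Reduction modulo~2 gives a quadratic circuit over $\set Z_2$ with $M$ multiplications.
\end{proof}

\end{document}
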